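# ROBUST INFERENCE WITH OUTLYING GROUPS: A BAND-LIMITED LIMIT THEORY

Claude

*Autonomous unpublished manuscript*

We study $n$ independent groups of $m$ observations when a fixed fraction $\epsilon$ of the groups are random samples from arbitrary other distributions. The model is any identifiable regular parametric model with a compact parameter set of fixed dimension, and $m,n\to\infty$ at any relative rate. We find the local limit of this problem. Apart from a boundary case, finitely many local hypotheses are indistinguishable exactly when their mixing measures can be completed to have a common Fourier transform on a Fisher information ellipsoid. The radius $K$ of the ellipsoid is explicit and does not depend on the model. For $\epsilon\le\epsilon_0<1/2$, the minimax error in the information norm is asymptotically $K^{-1}\arcsin\{\epsilon/(1-\epsilon)\}$ in every dimension, and it is attained without knowing $\epsilon$. We also find exactly how far from the truth a confidence set must extend if it is to be valid at all levels up to $\epsilon_0$.

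*AMS subject classifications.* Primary 62F35, 62C20; secondary 62F25.

*Key words and phrases.* Band-limited function, binomial mixture, confidence set, contamination, Fisher information, minimax bias, overdispersion.

## 1. Introduction

Let the data consist of $n$ independent groups of $m$ observations each. Most groups are random samples from a distribution $P_\theta$. The others are *outlying*: each is a random sample from a distribution $Q$ of its own, about which nothing is assumed. A group then has the law

$$
(1-\epsilon)P_\theta^m+\epsilon\int Q^m\,dG(Q), \tag{1.1}
$$

where $G$ is unknown. For binary observations, the group total has a binomial$(m,\theta)$ distribution contaminated by an arbitrary mixture of binomials. We determine what can be learned about $\theta$ under (1.1) when $m$ and $n$ are large.

Ruckstuhl and Welsh [15] examined robust inference for the binomial model. They noted that contamination by a binomial mixture produces overdispersion and that no contamination is visible when $m=1$. They also intended their work as a basis for treating unequal $m$ and covariates. Their estimators are designed for unrestricted contamination, under which an error of order $m^{-1/2}$ is unavoidable (Qiao and Valiant [14]). Results on Gaussian mean shifts (Kotekal and Gao [11]) and on binomial mixtures (Vinayak, Kong, Valiant and Kakade [18]) show that mixture structure permits smaller errors. These results give rates in particular families.

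Our aim is a theory that does for (1.1) what local asymptotic normality (Le Cam [12]) does for clean data. It should reduce all regular models to one limit problem from which exact bounds can be read. The limit turns out not to be a Gaussian shift. The data behave as if they revealed, without noise, the Fourier transform of the distribution of the group parameters up to a cutoff frequency $K$, and nothing beyond it. The cutoff is asymptotic to $(m\log n)^{1/2}$ when $\log n=o(m)$, and equals $m$ when $n\ge4^m$. The model enters only through its Fisher information.

Section 2 gives the regularity assumptions and defines $K$. We construct an estimator and a confidence set in Section 3 and discuss earlier work in Section 4. Section 5 contains the limit theorem and shows that both procedures are asymptotically optimal, including their constants, for fixed contamination levels below $1/2$. It also treats the detection of overdispersion, and logistic regression with finitely many design points and unequal $m$. Proofs are in the Appendix.

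## 2. Contamination and the cutoff frequency

The following assumptions hold throughout. The set $\Theta\subset\mathbb R^d$ is compact with nonempty interior, and $d$ is fixed. The $P_\theta$ have densities $p_\theta$ with respect to a $\sigma$-finite measure on an arbitrary sample space. The map $\theta\mapsto p_\theta^{1/2}$ is one-to-one on $\Theta$ and continuously differentiable in $L^2$ on a neighborhood of $\Theta$. The Fisher information $I(\theta)$ of one observation is nonsingular, and we write $\|h\|_\theta=\{h^TI(\theta)h\}^{1/2}$. Limits are taken as $n\to\infty$ and $m=m_n\to\infty$.

Let $\mathcal M$ be the set of all mixtures $\int Q^m\,dG(Q)$. We also allow a small amount of contamination with no structure, such as gross errors or truncation. Given a known sequence $0\le\gamma=\gamma_n\to0$, let $\mathcal N(\theta,\epsilon)$ consist of the laws within total variation distance $\gamma$ of a law of the form (1.1). The groups are independent with a common law $F$. The choice $\gamma=0$ gives (1.1) itself.

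Put

$$
L=\log\min(n^{1/2},\gamma^{-1}),\qquad K=\inf_{y>0}\frac{L+m\log\cosh y}{y}. \tag{2.1}
$$

If $L\ge m\log2$, then $K=m$. Otherwise $u=K/m$ is the solution in $(0,1)$ of

$$
\tfrac12(1+u)\log(1+u)+\tfrac12(1-u)\log(1-u)=L/m .
$$

Hence $\min\{m,(mL)^{1/2}\}\le K\le\min\{m,(2mL)^{1/2}\}$, and $K\sim(2mL)^{1/2}$ if $L/m\to0$.

The *spectrum* of a bounded continuous function $f$ on $\mathbb R^d$ is the support of its Fourier transform, with the convention that $e^{i\xi\cdot x}$ has spectrum $\{\xi\}$. We call $f$ *band-limited* if its spectrum lies in the closed unit ball. Such a function is entire of exponential type at most one on every line. If it is real and $|f|\le1$, the Duffin–Schaeffer inequality ([3], Section 11.4) states that $f'^2+f^2\le1$ along every line. Therefore

$$
|\arccos f(t)-\arccos f(t')|\le|t-t'|. \tag{2.2}
$$

Fix a Schwartz function $w$ with $0\le w\le1$, $w(0)=1$ and spectrum in the open unit ball. One choice is the squared modulus of the characteristic function of a smooth density on the ball of radius $1/3$. If $f$ is band-limited, then

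$$
f((1-2\delta)x)\,w(\delta x) \tag{2.3}
$$

is a Schwartz function with spectrum in the open unit ball. It converges to $f$ locally uniformly as $\delta\downarrow0$.

## 3. Sine estimators

The parameter of a single group can be estimated only to within $m^{-1/2}$. Nevertheless, band-limited functions of it on the finer scale $1/K$ can be estimated almost without bias. This can be done so that no outlying group has an expected contribution larger than the function itself allows.

**LEMMA 1.** *Let $f$ be a real vector-valued Schwartz function on $\mathbb R^d$ with spectrum in the open unit ball. There are $b>0$ and statistics $\psi_\vartheta$ of one group such that, uniformly in $\vartheta\in\Theta$:*

(a) *$|\psi_\vartheta|\le e^{(1-b)L}$ for all large $n$;*

(b) *$\mathrm E_{Q^m}\psi_\vartheta$ is within $o(1)$ of the set $\{sf(x):0\le s\le1,\ x\in\mathbb R^d\}$, uniformly over all distributions $Q$;*

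(c) *$\mathrm E_{P_\theta^m}\psi_\vartheta=f(KI(\vartheta)^{1/2}(\theta-\vartheta))+o(1)$, uniformly for $|\theta-\vartheta|\le b$.*

Let $\bar\psi_\vartheta$ be the average over the groups. By (a) and (2.1), its variance is at most $e^{-2bL}$. A change of $\gamma$ in total variation moves its mean by at most $2e^{-bL}$.

We apply the lemma to approximations of the map

$$
S(x)=\Big(\cos|x|,\ \frac{\sin|x|}{|x|}\,x\Big)
$$

from $\mathbb R^d$ to the unit sphere in $\mathbb R^{d+1}$. This map is band-limited; see (C.1). Its second part is a multivariate, untruncated form of Andrews' sine function [1].

**LEMMA 2.** *Fix $0<\epsilon_0<1/2$. There are a constant $H$, a sequence $\eta_n\to0$, an estimator $\tilde\theta\in\Theta$ and statistics $Z_n(\lambda,c)\in\mathbb R^{d+1}$ with the following property. The conditions*

$$
|t|\le H,\qquad \sup_{0\le\lambda\le1,\ |c|\le H}\big|Z_n(\lambda,c)-(1-e)S(\lambda(t-c))\big|\le e+\eta_n \tag{3.1}
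$$

*hold for $t=KI(\tilde\theta)^{1/2}(\theta-\tilde\theta)$ and $e=\epsilon$ with probability tending to one, uniformly over $\theta\in\Theta$, $\epsilon\le\epsilon_0$ and $F\in\mathcal N(\theta,\epsilon)$.*

Let $\mathcal A$ be the compact set of pairs $(t,e)$, with $0\le e\le\epsilon_0$, that satisfy (3.1). These are the local parameters and contamination levels compatible with the data. Write

$$
\omega(e)=\frac e{1-e},\qquad r(e)=\arcsin\omega(e).
$$

Let $\hat t$ minimize $\max_{(t,e)\in\mathcal A}\{|t-c|-r(e)\}$ over $c$, with $\hat t=0$ if $\mathcal A$ is empty. The *sine estimator* and its confidence set are

$$
\hat\theta=\tilde\theta+K^{-1}I(\tilde\theta)^{-1/2}\hat t,\qquad
\hat C=\{\tilde\theta+K^{-1}I(\tilde\theta)^{-1/2}t:(t,e)\in\mathcal A\}. \tag{3.2}
$$

They depend on $\epsilon_0$ and $\gamma$, but not on $\epsilon$.

## 4. Relationship to earlier work

**4.1. Gross errors.** Lower bounds from overlapping contamination neighborhoods go back to Huber [10] and were developed by He and Simpson [9]. For binomial data under unrestricted contamination, Cho, Luo and Gao [6] found the optimal order of the length of a confidence interval when the contamination level is unknown. A monotone $M$-estimator for the binomial model gains nothing from (1.1). Its least favorable contaminations are the point masses at $0$ and $m$, which are themselves binomial distributions.

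**4.2. Mean-shift contamination.** Cai and Jin [4] and Kotekal and Gao [11] estimate a Gaussian null distribution from the empirical characteristic function. For fixed $0<\epsilon<1/2$, the minimax error in [11] has order $(\log n)^{-1/2}$. Diakonikolas, Iakovidis, Kane and Liu [7] treat other location families. Wang, Chai and Gao [19] give rates for Gaussian confidence intervals with unknown $\epsilon$, where a square root dependence on $\epsilon$ already appears.

We take two ideas from this literature: fitting in the frequency domain, and matching Fourier transforms near the origin to prove lower bounds. Model (1.1) has no convolution structure, however, and the outlying groups need not belong to the parametric family. Our comparison of two contamination levels follows the between-class modulus of Cai and Low [5].

**4.3. Binomial mixtures.** Tian, Kong and Valiant [17] and Vinayak et al. [18] estimate a binomial mixing distribution in Wasserstein distance. The rate is $1/m$ for $m=O(\log n)$, and $(m\log n)^{-1/2}$ for larger $m$ up to a small power of $n$. Lee and Kennedy [13] treat smooth mixing densities.

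In [18], the unbiased estimator of a Chebyshev polynomial of degree $k$ is bounded by $(m+1)e^{k^2/m}$. The factor $m+1$ is removed in [16] by a Cauchy integral, with a larger exponent. Our Lemma A.1 combines a Cauchy integral with Baran's growth bound for polynomials on a simplex [2]. This gives the exponent in (2.1), which Theorem 1 shows to be sharp.

## 5. Asymptotic properties

**5.1. The limit problem.** Fix an interior point $\theta_0$ of $\Theta$ and put $\theta_n(t)=\theta_0+K^{-1}I(\theta_0)^{-1/2}t$. A *local hypothesis* is a compactly supported positive measure $\mu$ on $\mathbb R^d$ with mass $|\mu|\le1$. Let $\mathcal N(\mu)$ consist of the laws within total variation distance $\gamma$ of

$$
\int P_{\theta_n(t)}^m\,d\mu(t)+(1-|\mu|)M\qquad\text{for some }M\in\mathcal M .
$$

Thus $\mu=(1-\epsilon)\delta_t$ gives $\mathcal N(\theta_n(t),\epsilon)$. Other choices allow overdispersion among the groups that are not outlying. Define

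$$
\tau(\mu_1,\dots,\mu_J)=\sup\Big\{\sum_j\int f_j\,d\mu_j:\ f_j\ge0\text{ band-limited},\ \sum_jf_j=1\Big\}.
$$

**THEOREM 1.** *Let $\mu_1,\dots,\mu_J$ be local hypotheses and let $\tau=\tau(\mu_1,\dots,\mu_J)$.*

(a) *If $\tau>1$, the data can name a false hypothesis. That is, there is a statistic $\hat\jmath\in\{1,\dots,J\}$ such that $\sup_{F\in\mathcal N(\mu_j)}F^n(\hat\jmath=j)\to0$ for every $j$.*

(b) *If $\tau<1$, there are $F_{nj}\in\mathcal N(\mu_j)$ such that the total variation distances between $F_{n1}^n,\dots,F_{nJ}^n$ all tend to zero.*

**REMARK 1.** We have $\tau<1$ if and only if there are measures $\nu_j\ge\mu_j$, of mass less than one, whose Fourier transforms agree on the unit ball. Necessity is Step 1 in Appendix C. For sufficiency, replace the $f_j$ by their approximations (2.3) and use $\sum_j\int f_j\,d\mu_j\le\sum_j\int f_j\,d\nu_j=\int\sum_jf_j\,d\nu_1\le|\nu_1|$.

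The theorem solves every finite local decision problem off the boundary $\tau=1$. For a nonempty $E\subset\{1,\dots,J\}$, let $\tau(E)$ be the value of $\tau$ for that subfamily.

**COROLLARY 1.** *Suppose that no $\tau(E)$ equals one. For a loss $\ell(j,a)$ on a finite set of actions, put*

$$
\ell^*=\max_{E:\,\tau(E)<1}\ \min_a\ \max_{j\in E}\ \ell(j,a).
$$

*Some rule has loss at most $\ell^*$ with probability tending to one, uniformly over all the $\mathcal N(\mu_j)$. Every rule has loss at least $\ell^*$ with worst-case probability at least $1/J-o(1)$.*

Two cases can be computed explicitly.

**COROLLARY 2.** *Let $0<\epsilon,\epsilon'<1/2$, and put*

$$
\rho(\epsilon,\epsilon')=2\arcsin\sqrt{\omega(\epsilon)\omega(\epsilon')}.
$$

(a) *For the pair $(1-\epsilon)\delta_t$ and $(1-\epsilon')\delta_{t'}$, the sign of $\tau-1$ is that of $|t-t'|-\rho(\epsilon,\epsilon')$.*

(b) *Let $\Gamma$ be a probability measure on $\{|t|\le\pi\}$ that is symmetric about zero. For the pair $(1-\epsilon)\delta_0$ and $(1-\epsilon)\Gamma$, the sign of $\tau-1$ is that of $\int\sin^2(|t|/2)\,d\Gamma(t)-\omega(\epsilon)$.*

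Part (b) is the exact threshold for detecting such overdispersion about $\theta_0$ in the presence of outlying groups.

**5.2. Estimation and confidence sets.** Fix $0<\epsilon_0<1/2$. In this subsection, "uniformly" means over $\theta\in\Theta$, $0\le\epsilon\le\epsilon_0$ and $F\in\mathcal N(\theta,\epsilon)$.

**THEOREM 2.** (a) *For every $\delta>0$, the sine estimator satisfies, uniformly,*

$$
F^n\Big(K\|\hat\theta-\theta\|_\theta\le\arcsin\frac{\epsilon}{1-\epsilon}+\delta\Big)\to1 .
$$

(b) *Let $0<\epsilon<1/2$ and $s<\arcsin\{\epsilon/(1-\epsilon)\}$. For every estimator $T_n$ and every open ball $U\subset\Theta$,*

$$
\liminf_{n\to\infty}\ \sup_{\theta\in U}\ \sup_{F\in\mathcal N(\theta,\epsilon)}F^n\big(K\|T_n-\theta\|_\theta>s\big)\ge\tfrac12 .
$$

**THEOREM 3.** (a) *For every $\delta>0$, uniformly,*

$$
F^n\Big(\theta\in\hat C\ \text{ and }\ K\sup_{\theta'\in\hat C}\|\theta'-\theta\|_\theta\le\rho(\epsilon,\epsilon_0)+\delta\Big)\to1 .
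$$

(b) *Let $C_n$ be any confidence set whose least coverage over $\theta\in\Theta$ and $F\in\mathcal N(\theta,\epsilon_0)$ is at least $1-\alpha-o(1)$. Let $\theta_0$ be interior, $0<\epsilon\le\epsilon_0$ and $|t|<\rho(\epsilon,\epsilon_0)$. Then there are $F_n\in\mathcal N(\theta_0,\epsilon)$ under which $C_n$ contains $\theta_n(t)$ with probability at least $1-\alpha-o(1)$.*

**REMARK 2.** For the binomial model with $\theta$ bounded away from $0$ and $1$, the minimax error is asymptotically

$$
K^{-1}\{\theta(1-\theta)\}^{1/2}\arcsin\{\epsilon/(1-\epsilon)\}.
$$

Here every $Q$ is a Bernoulli distribution, so the outlying groups in the lower bound are binomial.

**REMARK 3.** Ignorance of $\epsilon$ costs nothing in estimation. For confidence sets it replaces $\rho(\epsilon,\epsilon)=2r(\epsilon)$ by $\rho(\epsilon,\epsilon_0)$. The odds of contamination are replaced by the geometric mean of the true odds and the largest odds allowed.

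**REMARK 4.** Efficiency need not be sacrificed. Suppose that $\theta_n^*$ is an efficient estimator from all $nm$ observations. Use it whenever $K|\theta_n^*-\hat\theta|\le\delta_n$, where $\delta_n\to0$, and use $\hat\theta$ otherwise. Theorem 2(a) is unaffected. At the model both estimators have error $o_p(1/K)$. Hence $\theta_n^*$ is chosen with probability tending to one if $\delta_n$ decreases slowly enough.

**5.3. Unequal $m$ and covariates.** Let $x_1,\dots,x_J$ be fixed vectors spanning $\mathbb R^p$, and let $\beta$ lie in a compact set with nonempty interior. At $x_j$ we observe $n_j$ groups of $m_j$ binary trials, with success probability $p_j$ given by $\operatorname{logit}p_j=x_j^T\beta$. The design points are independent, and each is contaminated as in (1.1) with its own $G_j$. Suppose that all $n_j,m_j\to\infty$, and compute $K_j$ from (2.1) with $\gamma=0$. For $a\ne0$, put

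$$
\kappa_j=K_j\{p_j(1-p_j)\}^{1/2},\qquad
B(\beta)=\min\Big\{\sum_j|u_j|/\kappa_j:\ \sum_ju_jx_j=a\Big\}.
$$

**COROLLARY 3.** *There is an estimator of $a^T\beta$ with error at most $\{r(\epsilon)+o_p(1)\}B(\beta)$, uniformly in $\beta$, the $G_j$ and $\epsilon\le\epsilon_0<1/2$. For $0<\epsilon<1/2$ and $s<r(\epsilon)$, every estimator has error exceeding $sB(\beta)$ with worst-case probability at least $1/2-o(1)$.*

The linear program defining $B$ is the one in Elfving's theorem on optimal design [8].

## 6. Discussion

Independence within the outlying groups changes the local structure of the robustness problem. Fisher information, which governs the variance for clean data, also governs the smallest attainable error under (1.1). The group size, the number of groups and the level of unstructured contamination combine into the single number $K$.

The results are asymptotic, and we expect convergence to be slow because $L$ grows at most logarithmically in $n$. We have not treated the boundary $\tau=1$, growing dimension or computation. Outside saturated models such as the binomial, the lower bounds use outlying groups that are not in the parametric family. Restricting them to the family may allow smaller errors.

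## APPENDIX

### A. Proof of Lemma 1

We first bound the unbiased estimator of a bounded polynomial.

**LEMMA A.1.** *Let $\Pi$ be a real polynomial of degree at most $k$ in $D$ variables, with $|\Pi|\le1$ on the probability simplex. Let $l\ge1$ be an integer with $k+2l\le m$. Then $\Pi(q)$ has an unbiased estimator $\psi$, based on multinomial$(m,q)$ counts, with*

$$
|\psi|\le C_D(m/l)^{D/2}A,\qquad A=\sup_{y\ge0}e^{ky}(\cosh y)^{2l-m}.
$$

PROOF. Let $z\in\mathbb C^D$ satisfy $\sum z_a=1$ and $\sum|z_a|=\cosh y$. We claim that $|\Pi(z)|\le e^{ky}$, which is the bound of [2]. This is clear for $y=0$. Otherwise choose $v$ with $v_a^2=z_a$. The real and imaginary parts of $v$ are orthogonal and have lengths $\cosh(y/2)$ and $\sinh(y/2)$. Hence $v=v(iy)$, where $v(t)=\cos(t/2)e_1+\sin(t/2)e_2$ for real orthonormal $e_1,e_2$. The function $\Pi(v_1(t)^2,\dots,v_D(t)^2)$ is a trigonometric polynomial of degree at most $k$, bounded by one on the real line. The maximum principle bounds it by $e^{ky}$ at $iy$.

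Let $\Pi^*(z)=\sum_j\psi(j)\binom mjz^j$ be the homogeneous polynomial of degree $m$ that agrees with $\Pi$ when $\sum z_a=1$. Then $\psi$ is unbiased. Fix a vector of counts $j$, and put $q=j/m$ and $\zeta(\phi)=\sum_aq_ae^{i\phi_a}$. The claim, with $\cosh y=1/|\zeta|$, gives

$$
|\Pi^*(q_1e^{i\phi_1},\dots,q_De^{i\phi_D})|\le A|\zeta(\phi)|^{2l}.
$$

Both sides vanish when $\zeta=0$, because $k<m$.

Write $b_{m,q}$ for the multinomial probability function. The $j$th Fourier coefficient of the polynomial on the left is $\psi(j)b_{m,q}(j)$. By Parseval's identity, the average of $|\zeta|^{2l}$ over the torus is $\sum_ib_{l,q}(i)^2$. Therefore

$$
|\psi(j)|\,b_{m,q}(j)\le A\max_ib_{l,q}(i).
$$

Represent the multinomial distribution by independent Poisson variables conditioned on their sum. Stirling's formula then gives

$$
\max_ib_{l,q}(i)\le C\,l^{1/2}\prod_a(1+lq_a)^{-1/2},\qquad
b_{m,q}(j)\ge C^{-1}m^{1/2}\prod_a(1+mq_a)^{-1/2},
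$$

with $C$ depending only on $D$. The ratio is at most $C^2(m/l)^{D/2}$. □

*Reduction to finitely many cells.* By compactness, it suffices to prove Lemma 1 for $\vartheta$ in a small ball about a given $\theta_0\in\Theta$. Fix a small $\delta>0$. Approximating the score in $L^2$ by simple functions gives a partition $A_1,\dots,A_D$ of the sample space that loses arbitrarily little Fisher information at $\theta_0$. After merging null cells into another cell, all cells have positive probability.

Put $v(\theta)=(P_\theta(A_a)^{1/2})_a$. The information in the partition is $4\dot v^T\dot v$. We can therefore choose the partition and a closed ball about $\theta_0$ so that, on this ball:

- the coordinates of $v$ are bounded away from zero;
- $|v(\theta)-v(\vartheta)|\ge c_0|\theta-\vartheta|$ for some $c_0>0$;
- the singular values of $B_\vartheta=2\dot v(\vartheta)I(\vartheta)^{-1/2}$ exceed $1-\delta$.

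We take $\vartheta$ in the concentric ball of half the radius, and $b$ smaller than that half radius.

*A function on the sphere.* Let $B_\vartheta^+$ be the Moore–Penrose inverse, and let $w_D$ be the analogue of $w$ on $\mathbb R^D$. Put

$$
h(z)=f(B_\vartheta^+z)\,w_D\big(\delta(z-B_\vartheta B_\vartheta^+z)\big),\qquad z\in\mathbb R^D.
$$

Then $h(B_\vartheta t)=f(t)$, and the values of $h$ lie in the set in (b). The functions $h$ are bounded in Schwartz space, uniformly in $\vartheta$. For small $\delta$, their spectra lie in a ball of radius $R_0<1$.

For a unit vector $v$, put

$$
g(v)=\sum_{s\in\{-1,1\}^D}h\big(2K(sv-v(\vartheta))\big),
$$

where $sv$ is the coordinatewise product. If $v$ has nonnegative coordinates and $s\ne(1,\dots,1)$, then $|sv-v(\vartheta)|$ is bounded away from zero. Hence, uniformly on the simplex,

$$
g(q^{1/2})=h\big(2K(q^{1/2}-v(\vartheta))\big)+o(1). \tag{A.1}
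$$

*Polynomial approximation.* Fix $R_1\in(R_0,1)$ and let $k=\lfloor R_1K\rfloor$. By Cauchy's estimate, the $j$th Chebyshev coefficient of $x\mapsto e^{2iKR_0x}$ on $[-1,1]$ is at most $2\exp(2KR_0\sinh u-ju)$ in modulus, for every $u>0$. Choose $u$ with $R_0\sinh u<R_1u$. Truncation at degree $2k$ then has uniform error $o(1)$.

Apply this with $x=\xi\cdot sv/R_0$ in the Fourier inversion formula for $h$, and take real parts. We obtain a polynomial in $v$ of degree at most $2k$ that is within $o(1)$ of $g$ on the unit sphere. The sum over $s$ makes it even in every coordinate. It is thus a polynomial $\Pi$ of degree at most $k$ in $q=(v_a^2)_a$.

*The statistic.* Apply Lemma A.1 to the coordinates of $\Pi$, which are uniformly bounded, with $l=\lfloor(1-R_1)m/2\rfloor$. By (2.1),

$$
ky-(m-2l)\log\cosh y\le R_1(Ky-m\log\cosh y)\le R_1L.
$$

The resulting function $\psi_\vartheta$ of the cell counts is therefore $O(e^{R_1L})$. This proves (a) for $b<1-R_1$. Part (b) follows from (A.1).

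For (c), let $t=KI(\vartheta)^{1/2}(\theta-\vartheta)$. For bounded $t$ we have $2K(v(\theta)-v(\vartheta))=B_\vartheta t+o(1)$ uniformly, so (A.1) equals $f(t)+o(1)$. For large $|t|$, both $f(t)$ and the term $h$ in (A.1) are uniformly small, because $|v(\theta)-v(\vartheta)|\ge c_0|\theta-\vartheta|$. □

### B. Proof of Lemma 2

All probability statements below are uniform in the sense of the lemma.

There are finitely many events whose vector of probabilities $V(\theta)$ satisfies $|V(\theta)-V(\theta')|\ge c_1|\theta-\theta'|$ on $\Theta$, with $c_1>0$. Near the diagonal of $\Theta^2$, this follows from Appendix A. Away from the diagonal, it follows from identifiability and compactness. Least squares fitting of $V$ to the relative frequencies in group $i$ gives an estimator $T_i$ with mean squared error $O(1/m)$ under $P_\theta^m$.

Let $\delta_n=m^{-1/2}\min(L,m^{1/4})$. With probability tending to one, more than half of the $T_i$ are within $\delta_n$ of $\theta$. Choose as $\check\theta$ one of the $T_i$ that has more than half of them within distance $2\delta_n$. Then $|\check\theta-\theta|\le3\delta_n$.

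Fix a small $\eta>0$ and a maximal $\eta/K$-separated grid in $\Theta$. There are $O(L^{3d/2})$ grid points within $7\delta_n$ of $\theta$. For each $f$ in Lemma 1, Chebyshev's inequality shows that the averages $\bar\psi_\vartheta$ at all these points are simultaneously within $o_p(1)$ of their means.

Take $f=w$, and let $\tilde\theta$ maximize $\bar\psi_\vartheta$ over the grid points within $4\delta_n$ of $\check\theta$. Comparison with the grid point nearest to $\theta$ gives

$$
(1-\epsilon)w(t)+\epsilon\ge(1-\epsilon)\{1-O(\eta)\}-o_p(1).
$$

For small $\eta$, it follows that $w(t)\ge\{1-\omega(\epsilon_0)\}/2$ with probability tending to one. Since $w$ vanishes at infinity, $|t|\le H$ for a constant $H$.

Now fix $\eta'>0$ and a fine finite net of pairs $(\lambda,c)$. For each pair in the net, approximate $S(\lambda(\cdot-c))$ on $\{|t|\le H\}$ by a function of the form (2.3), which has norm at most one. Let $Z_n(\lambda,c)$ be the corresponding $\bar\psi_{\tilde\theta}$. For other pairs, use the nearest point of the net. If the net and the approximations are fine enough, Lemma 1(b) and (c) give (3.1) with $\eta'$ in place of $\eta_n$, with probability tending to one. A diagonal argument lets $\eta'$ tend to zero. □

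### C. Proof of Theorem 1

*Part* (a). Using (2.3), choose Schwartz functions $f_j\ge0$ with spectra in the open unit ball, $\sum f_j\le1$ and $\sum\int f_j\,d\mu_j=1+c$ for some $c>0$. Apply Lemma 1 to $(f_1,\dots,f_J)$ at $\vartheta=\theta_0$, and put $\Delta_j=\int f_j\,d\mu_j-\bar\psi_j$.

Under every hypothesis $\sum\bar\psi_j\le1+o_p(1)$, so $\max_j\Delta_j\ge c/J-o_p(1)$. Under $\mathcal N(\mu_j)$, we have $\Delta_j\le o_p(1)$. Let $\hat\jmath$ maximize $\Delta_j$.

*Part* (b). The map $S$ extends to an entire function on $\mathbb C^d$. We first show that

$$
|S(z/2)|^2\le\cosh|y|,\qquad z=x+iy. \tag{C.1}
$$

Let $s^2=\sum z_a^2$ and $\beta=\operatorname{Im}s$. Then $|z|^2=|s|^2+2(|y|^2-\beta^2)$, and $|\beta|\le|y|$ because $|s|\le|z|$. Also

$$
\Big|\frac{\sin(s/2)}s\Big|=\Big|\frac14\int_{-1}^1e^{isu/2}\,du\Big|\le\frac{\sinh(\beta/2)}\beta .
$$

Consequently

$$
|S(z/2)|^2=\cosh\beta+2(|y|^2-\beta^2)\Big|\frac{\sin(s/2)}s\Big|^2\le1+|y|^2\,\frac{\cosh\beta-1}{\beta^2}\le\cosh|y|,
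$$

with ratios defined by continuity. By the Paley–Wiener–Schwartz theorem, (C.1) also shows that $S$ is band-limited.

Given real orthonormal functions $e_0,\dots,e_d$ in $L^2$, put

$$
u_x=\sum_{a=0}^dS_a(x/(2K))\,e_a,\qquad q_x=u_x^2 .
$$

For real $x$, $q_x$ is a probability density. We write $q_x^m$ for its $m$-fold product and identify laws with their densities.

**LEMMA C.1.** *Let $R>1$. There is a sequence $\beta_n=o(e^{-L})$, not depending on the $e_a$, with the following property. If $\sigma$ is a finite signed measure whose Fourier transform vanishes on $\{|\xi|<R\}$, then there is $\bar q\in\mathcal M$ such that*

$$
\Big|\int q_x^m\,d\sigma(x)\Big|\le\beta_n\|\sigma\|\,\bar q .
$$

PROOF. Choose $\phi_0\in C_c^\infty(\{|\xi|<R\})$ equal to one on a ball about zero of radius greater than one. Split $1-\phi_0$ smoothly among finitely many narrow cones. This gives $1=\phi_0+\sum_{j\ge1}\phi_j$, where each $\phi_j$ has bounded derivatives of all orders. For $j\ge1$, it is supported where

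$$
\xi\cdot v_j\ge R_0+c|\xi|,
$$

for a unit vector $v_j$ and constants $R_0>1$ and $c>0$.

Let $\Lambda_0$ be the convolution kernel with multiplier $\phi_0$. For $j\ge1$ and $Y\ge1$, let $\Lambda_j$ have multiplier $\phi_j(\xi)e^{-Y\xi\cdot v_j}$. After multiplication by $e^{R_0Y}$, these multipliers are bounded in Schwartz space, uniformly in $Y$. Hence $\|\Lambda_j\|_1\le Ce^{-R_0Y}$.

Fix the $m$ observations, and let $W(x)$ be the value of $q_x^m$ at them. By (C.1), $W$ is entire, is bounded on each plane $\operatorname{Im}x=\text{const}$, and has compact spectrum. Comparing Fourier transforms gives

$$
W=\Lambda_0*W+\sum_{j\ge1}\Lambda_j*W(\cdot-iYv_j).
$$

The first term integrates to zero against $\sigma$, since the transform of $\sigma$ vanishes on $\{|\xi|<R\}$.

Take $Y=Ky$. By (C.1), the function $|q_{x-iYv_j}|$ has integral at most $\cosh y$. As a function of the observations, $|W(x-iYv_j)|$ is therefore at most $(\cosh y)^m$ times an $m$-fold product density. Integrating against $|\sigma|$ and $|\Lambda_j|$ proves the stated inequality with

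$$
\beta_n=C'e^{-R_0Ky}(\cosh y)^m.
$$

Finally, fix $R_1\in(1,R_0)$. By (2.1), we can choose $y$ with $L+m\log\cosh y\le R_1Ky$. Then $Ky\ge L/R_1\to\infty$, and $e^L\beta_n\le C'e^{-(R_0-R_1)Ky}\to0$. □

Call a function *negligible* if its modulus is at most $o(e^{-L})$ times a density in $\mathcal M$. Finite sums of negligible functions are negligible, because $\mathcal M$ is convex.

*Step 1: completing the hypotheses.* Fix $T\in(\tau,1)$. If $0\le f\le1$ has spectrum in the ball of radius $R>1$, then $f(\cdot/R)$ is band-limited. By (2.2), $|f(t)-f(t/R)|\le(R-1)|t|$. The $\mu_j$ have compact support, so we can fix $R>1$ such that

$$
\sum_j\int f_j\,d\mu_j\le T \tag{C.2}
$$

whenever $f_j\ge0$, $\sum f_j=1$ and the spectra lie in the ball of radius $R$.

Let $\mathcal C$ be the set of $(\nu_1,\dots,\nu_J)$ with $\nu_j\ge\mu_j$ and $\sum|\nu_j|\le JT$. It is convex and weak* compact. It is nonempty because $\tau\ge\max|\mu_j|$. Let $\mathcal V$ be the space of real Schwartz vectors $(g_j)$ with $\sum g_j=0$ and spectra in $\{|\xi|<R\}$.

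Suppose that no member of $\mathcal C$ annihilates $\mathcal V$. By compactness, the same is true for a finite-dimensional subspace of $\mathcal V$. Separation then gives $g\in\mathcal V$ with $\min_{\mathcal C}\sum\int g_j\,d\nu_j>0$. Put $s=-\min_j\inf g_j$, which is positive since $g\ne0$ and $\sum g_j=0$. The inequality reads

$$
\sum_j\int g_j\,d\mu_j-s\Big(JT-\sum_j|\mu_j|\Big)>0 .
$$

Thus $f_j=(g_j+s)/(Js)$ violates (C.2).

Hence there are $\nu_j\ge\mu_j$ whose Fourier transforms agree on $\{|\xi|<R\}$. In particular, they have a common mass, which is at most $T$.

*Step 2: passing to the model.* Take $e_0=p_{\theta_0}^{1/2}$, and let $e_1,\dots,e_d$ be the coordinates of $2I(\theta_0)^{-1/2}\partial_\theta p_\theta^{1/2}$ at $\theta_0$. These are orthonormal. Uniformly for bounded $t$,

$$
\|p_{\theta_n(t)}^{1/2}-u_t\|_2=o(1/K). \tag{C.3}
$$

So $p_{\theta_n(t)}^{1/2}=\cos(a/(2K))\,u_t+\sin(a/(2K))\,u'$, where $u'$ is a unit vector orthogonal to $u_t$ and $a=a_n(t)\to0$ uniformly.

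Let $\varphi$ be a real Schwartz function on $\mathbb R$ whose Fourier transform equals one on $[-R,R]$. Apply Lemma C.1 in dimension one, with the pair $(u_t,u')$ and

$$
\sigma=\delta_a-\delta_0-(\delta_a-\delta_0)*\varphi .
$$

The last term has total mass zero and norm $O(|a|)$. Thus $p_{\theta_n(t)}^m-q_t^m$ is a signed mixture of product densities, with total weight zero and norm $o(1)$, plus a negligible function. The construction is measurable and uniform in $t$, so integration gives

$$
\int p_{\theta_n(t)}^m\,d\mu_j+M_j=\int q_t^m\,d\mu_j+M_j'+D_j. \tag{C.4}
$$

Here $D_j$ is negligible, and $M_j,M_j'$ are nonnegative multiples of members of $\mathcal M$ with the same mass $o(1)$.

*Step 3: the least favorable laws.* Put

$$
F_j=\int p_{\theta_n(t)}^m\,d\mu_j+\int q_x^m\,d(\nu_j-\mu_j)+M_j+\sum_{l\ne j}M_l'+s_n\bar q ,
$$

with $\bar q\in\mathcal M$ to be chosen. The weight $s_n$ that makes $F_j$ a probability density does not depend on $j$, and $s_n\ge1-T-o(1)$. Each $F_j$ belongs to $\mathcal N(\mu_j)$ even when $\gamma=0$. By (C.4),

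$$
F_j-F_1=\int q_x^m\,d(\nu_j-\nu_1)+D_j-D_1,
$$

which is negligible by Lemma C.1. We can therefore choose $\bar q$ so that $|F_j-F_1|\le o(e^{-L})\bar q$ for all $j$. Since $F_1\ge s_n\bar q$,

$$
\int|F_j-F_1|=o(e^{-L}),\qquad\int\frac{(F_j-F_1)^2}{F_1}=o(e^{-2L}).
$$

If $e^{-L}=\gamma$, the first bound shows that $F_1$ lies in every $\mathcal N(\mu_j)$ for large $n$, and we take $F_{nj}=F_1$. Otherwise $e^{-2L}=1/n$. The second bound then makes the Kullback–Leibler divergence between $F_j^n$ and $F_1^n$ tend to zero, and we take $F_{nj}=F_j$. □

The model entered this argument only through (C.3). For finitely supported hypotheses, part (b) therefore remains true if the points $\theta_n(t)$ are displaced by $o(1/K)$, separately for each hypothesis.

### D. Proofs of Corollaries 1 and 2

*Corollary 1.* Apply Theorem 1(a) to every $E$ with $\tau(E)>1$, and delete all the indices named. With probability tending to one, the true index survives. The surviving set cannot have $\tau>1$, since it would then have lost a member. The minimax action for this set has loss at most $\ell^*$.

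Conversely, let $E$ attain the maximum defining $\ell^*$. For any rule $\hat a$, the events $\{\ell(j,\hat a)\ge\ell^*\}$, $j\in E$, cover the sample space. Theorem 1(b) gives the lower bound. □

*Corollary 2.* For (a), write $f_1=(1+g)/2$ and $f_2=(1-g)/2$, where $g$ is band-limited and $|g|\le1$. Let $h=\min(\pi,|t-t'|)$. By (2.2),

$$
(1-\epsilon)g(t)-(1-\epsilon')g(t')\le|(1-\epsilon)-(1-\epsilon')e^{ih}|.
$$

A cosine wave with suitable frequency and phase gives equality. So $\tau-1$ is half the difference between this modulus and $\epsilon+\epsilon'$. The result follows from the identity

$$
|(1-\epsilon)-(1-\epsilon')e^{ih}|^2-(\epsilon+\epsilon')^2=4(1-\epsilon)(1-\epsilon')\{\sin^2(h/2)-\omega(\epsilon)\omega(\epsilon')\}. \tag{D.1}
$$

For (b), let $|t|\le\pi$. By (2.2), the operator $g\mapsto g(\cdot+t/2)-g(\cdot-t/2)$ has norm at most $2\sin(|t|/2)$ on real band-limited functions. Applying it twice to $g=2f_1-1$ gives

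$$
f_1(0)-\tfrac12\{f_1(t)+f_1(-t)\}\le\sin^2(|t|/2).
$$

Equality holds for all these $t$ when $f_1(x)=(1+\cos|x|)/2$. Hence $\tau=(1-\epsilon)\{1+\int\sin^2(|t|/2)\,d\Gamma\}$. □

### E. Proofs of Theorems 2 and 3

For the upper bounds, work on the event of Lemma 2, on which the true pair $(t_0,\epsilon)$ belongs to $\mathcal A$. By uniform continuity of $I$, it suffices to bound distances in the local coordinate $t$.

*Theorem 2*(a). We may assume that $\delta<\pi-2r(\epsilon_0)$. Put

$$
\Phi(\lambda)=\min_c\ \max_{(t,e)\in\mathcal A}\{\lambda|t-c|-r(e)\},\qquad0\le\lambda\le1 .
$$

The minimum is attained in $\{|c|\le H\}$, so $\Phi$ is continuous. Also $\Phi(0)\le0$.

Suppose that $\Phi(\lambda)=\delta$ for some $\lambda$, with minimizer $c$. The unit vectors $u=(t-c)/|t-c|$ of the maximizing pairs have zero in their convex hull. Otherwise a small move of $c$ would lower the maximum. Let $Z'$ consist of the last $d$ coordinates of $Z_n(\lambda,c)$. Some maximizing pair then has $u\cdot Z'\le0$.

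For that pair, $\lambda|t-c|=r(e)+\delta$. Projecting (3.1) on $u$ gives $(1-e)\sin(r(e)+\delta)\le e+\eta_n$. Since $\sin r(e)=e/(1-e)$,

$$
2\eta_n\ge\sin(r(e)+\delta)-\sin r(e)\ge2\cos(r(\epsilon_0)+\delta/2)\sin(\delta/2).
$$

This is impossible for large $n$. By continuity $\Phi(1)<\delta$, and so $|\hat t-t_0|<r(\epsilon)+\delta$.

*Theorem 3*(a). Coverage holds because $(t_0,\epsilon)\in\mathcal A$. Let $(t,e)\in\mathcal A$ and $h=|t-t_0|$. Using (3.1) for both pairs with $c=t_0$ gives

$$
|(1-\epsilon)-(1-e)\exp(i\lambda h)|\le\epsilon+e+2\eta_n,\qquad0\le\lambda\le1 .
$$

By (D.1), $\sin^2(\lambda h/2)\le\omega(\epsilon)\omega(\epsilon_0)+O(\eta_n)$ for all such $\lambda$. For large $n$ the right side is bounded away from one. Hence $h\le\rho(\epsilon,\epsilon_0)+o(1)$, uniformly.

*Theorem 2*(b). Take $\theta_0\in U$ and $s<|t|<r(\epsilon)$. By Corollary 2(a), Theorem 1(b) applies to $(1-\epsilon)\delta_t$ and $(1-\epsilon)\delta_{-t}$. For large $n$, no value of $T_n$ is within $s/K$ of both $\theta_n(t)$ and $\theta_n(-t)$ in their information norms. The two error probabilities therefore sum to at least $1-o(1)$.

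*Theorem 3*(b). Apply Theorem 1(b) to $(1-\epsilon)\delta_0$ and $(1-\epsilon_0)\delta_t$. Under the second law, $C_n$ contains $\theta_n(t)$ with probability at least $1-\alpha-o(1)$. The same then holds under the first. □

### F. Proof of Corollary 3

The Fisher information for the logit at $x_j$ is $p_j(1-p_j)$. Theorem 2(a) gives an estimator $\hat\vartheta_j$ of $x_j^T\beta$ with error at most $\{r(\epsilon)+o_p(1)\}/\kappa_j$. It also gives estimates $\hat\kappa_j$ with $\hat\kappa_j/\kappa_j\to1$ in probability. Solve the linear program with these weights, obtaining $\hat u$. Then $\sum\hat u_j\hat\vartheta_j$ has the stated error.

For the lower bound, fix an interior point $\beta_0$. By linear programming duality, there is $h$ with $a^Th=B(\beta_0)$ and $\kappa_j|x_j^Th|\le1$ for all $j$. Since the $x_j$ span, $h\to0$.

Take $s'>0$ with $s<s'<r(\epsilon)$, and consider $\beta_0\pm s'h$. At each design point, the two local parameters have opposite signs and modulus at most $s'$. Along any subsequence on which they converge, Corollary 2(a) and the last paragraph of Appendix C give asymptotically indistinguishable laws at every design point. The joint laws are then indistinguishable too. The two values of $a^T\beta$ differ by $2s'B(\beta_0)$, and $B(\beta_0\pm s'h)/B(\beta_0)\to1$. Hence the two error probabilities sum to at least $1-o(1)$. □

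## REFERENCES

[1] ANDREWS, D. F., BICKEL, P. J., HAMPEL, F. R., HUBER, P. J., ROGERS, W. H. and TUKEY, J. W. (1972). *Robust Estimates of Location: Survey and Advances.* Princeton Univ. Press.

[2] BARAN, M. (1988). Siciak's extremal function of convex sets in $\mathbb C^N$. *Ann. Polon. Math.* **48** 275–280.

[3] BOAS, R. P. (1954). *Entire Functions.* Academic Press, New York.

[4] CAI, T. T. and JIN, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38** 100–145.

[5] CAI, T. T. and LOW, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* **32** 1805–1840.

[6] CHO, M., LUO, Y. and GAO, C. (2025). Robust confidence intervals for a binomial proportion: Local optimality and adaptivity. arXiv:2509.05568.

[7] DIAKONIKOLAS, I., IAKOVIDIS, G., KANE, D. M. and LIU, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

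[8] ELFVING, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

[9] HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

[10] HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[11] KOTEKAL, S. and GAO, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

[12] LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

[13] LEE, J. and KENNEDY, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

[14] QIAO, M. and VALIANT, G. (2017). Learning discrete distributions from untrusted batches. arXiv:1711.08113.

[15] RUCKSTUHL, A. F. and WELSH, A. H. (2001). Robust fitting of the binomial model. *Ann. Statist.* **29** 1117–1136.

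[16] *Statistical limits and adaptive estimation of pass@N* (2026). arXiv:2612.08876.

[17] TIAN, K., KONG, W. and VALIANT, G. (2017). Learning populations of parameters. In *Advances in Neural Information Processing Systems* **30**.

[18] VINAYAK, R. K., KONG, W., VALIANT, G. and KAKADE, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

[19] WANG, Q., CHAI, S. and GAO, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. Preprint.
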